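# THE LEAK IS BESIDE THE KNOTS: OPTIMAL MEMBERSHIP INFERENCE ON INDEPENDENT ISOTONIC CALIBRATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An isotonic calibrator stores some calibration scores as knots, so $K$ knots fitted on $k$ records expose up to a fraction $K/k$ of them by exact match. We ask whether these matches account for the leak. We study $d$ independent binary heads, with $d$ at least a small power of $k$, whose true calibration curve is increasing, bi-Lipschitz and bounded away from 0 and 1. The attacker knows the population and the candidate's scores and labels. We prove that the optimal ROC is asymptotically that of a Gaussian shift of strength $\mu^2=\frac2\pi\frac Kk\log d$, for bounded $\mu$, and we give a closed-form attack that attains it. The logarithm comes from the labels of records near a jump of the fitted curve. When $k/\log k\ll K\ll k$, exact matching finds almost no members, yet almost all can be detected at any fixed positive false-positive rate. In the same model we bound the leakage of every headwise post-processing and determine the leading-order effect of rounding the knots and values.

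## 1 INTRODUCTION

Post-training calibration can reveal who was in the calibration set. Anonymous (2027) shows this for quantized checkpoints and for isotonic probability calibration (Zadrozny & Elkan, 2002). For the latter, that paper identifies members whose scores equal a stored knot. It predicts their number from the ratio $K/k$ of knots to records, and classifies the remaining signal as weak ranking. Are the records that supply the knots really the main leak?

Consider a flat piece of the fit that holds six records and has value $1/2$. Three labels are ones. Only five of the twenty orderings are possible, because the fit would split the others:
$$111000,\quad110100,\quad110010,\quad101100,\quad101010.$$
The six positions carry a one with frequencies $1,\frac35,\frac35,\frac25,\frac25,0$. The four interior records supply no knot, but the release still says something about their labels.

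In a long piece this bias decays slowly. We show that it is $\sqrt{2/(\pi j)}$ standard deviations at the $j$-th record from an end. The squared biases form a harmonic series. A jump copies two scores exactly, while every doubling of the distance from it adds the same amount of label signal.

We make three contributions, all for independent heads with a regular calibration curve (§2). (1) We find the asymptotically optimal ROC and attack when the number $d$ of heads grows polynomially. The signal scale is $(K/k)\log d$, with constant $2/\pi$ (§3). (2) We bound the signal left by any headwise post-processing in terms of the information it keeps (§4). (3) We show that rounding attains this bound, and that coarse rounding restores the scale $K/k$ (§4). App. A fixes conventions, and App. B contains the proofs.

## 2 The calibrator releases a constraint on the labels

Each of $k$ records has a score $S$ and a label $Y\in\{0,1\}$ on each of $d$ heads, as in multi-label prediction. We make two assumptions throughout.

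**(A1)** The $kd$ pairs $(S,Y)$ are i.i.d. with law $F$. Scores are continuous and measured on their quantile scale, so $S$ is uniform on $[0,1]$.

**(A2)** For a fixed $\varepsilon>0$, the curve $p(s)=\Pr(Y=1\mid S=s)$ takes values in $[\varepsilon,1-\varepsilon]$, and all its difference quotients lie in $[\varepsilon,1/\varepsilon]$.

Isotonic regression is run on each head. It divides the records, sorted by score, into $J$ maximal *blocks* of constant fitted value. Block $b$ has $m_b$ records, $a_b$ ones and value $q_b=a_b/m_b$. Its *knots* are its first and last scores $l_b,r_b$, and its width is $w_b=r_b-l_b$.

The usual release consists of the knots and values. Our upper bounds allow the richer release $R=(l_b,r_b,m_b,a_b)_{b\le J}$, while our attack reads only the pairs $(l_b,r_b)$. Let $K$ be the expected number of knots over all heads. Put $h=k^{-1/3}$, the order of a typical width.

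Call $y\in\{0,1\}^m$ with mean $q$ a *ballot sequence* if
$$W_j=\sum_{i\le j}(y_i-q)\ge0\quad\text{for all }j\le m.$$
The isotonic fit is the slope of the greatest convex minorant of the cumulative labels. A partition into consecutive blocks is therefore the fitted one exactly when its means strictly increase and each block is a ballot sequence.

**Threat model.** The attacker knows $F$ and sees the $d$ releases and a candidate's scores and labels. The candidate is either a uniformly chosen calibration record or a fresh record. Let $\beta^\star(\alpha)$ be the largest power at false-positive rate $\alpha$, with probabilities taken over the candidate and the calibration set. The *advantage* is $\sup_\alpha(\beta^\star(\alpha)-\alpha)$. A Gaussian shift of size $\mu$ has ROC $G_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu)$.

## 3 Labels near a jump carry most of the signal

**The ballot constraint reaches far into a block.** The following lemma is the source of both the logarithm and the constant.

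**Lemma 1 (Label bias in a block).** *Let $q=a/m\in[\varepsilon/2,1-\varepsilon/2]$ and $\sigma^2=q(1-q)$. Let $y$ be uniform on the ballot sequences of length $m$ with $a$ ones, and put $g_j=\mathbb Ey_j-q$. The following hold uniformly in $q$.*

*(i) The probability $z(m,a)$ that $m$ independent Bernoulli$(q)$ labels form such a sequence is at most $Cm^{-3/2}$.*

*(ii) The sequence $g_j$ is nonincreasing, and $|g_j|\le C\min(j,m+1-j)^{-1/2}$. As $j\to\infty$ with $j/m\to0$, both $g_j$ and $-g_{m+1-j}$ equal $(1+o(1))\,\sigma\sqrt{2/(\pi j)}$.*

*(iii) The covariance matrix of $y$ has operator norm at most 1.*

**The attack is a matched filter for this bias.** Set
$$t_0=\max\Big(\frac hd,\frac{\log^3k}{k}\Big),\qquad t_1=\frac h{\log k},\qquad \chi(t)=\operatorname{sign}(t)\sqrt{\frac2{\pi k|t|}}\;\mathbf 1\{t_0\le|t|\le t_1\}.$$
Let $\mathcal X=\{l_b: b\ge2,\ w_{b-1},w_b\ge4t_1\}$ be the jumps between blocks that are not unusually short. On one head, give a candidate $(s,y)$ the score
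$$\psi=\frac{y-p(s)}{\sqrt{p(s)(1-p(s))}}\sum_{x\in\mathcal X}\chi(s-x).\tag{1}$$
A one just above a jump, or a zero just below it, is evidence of membership. The attack thresholds the sum of (1) over the heads.

**Theorem 1 (Optimal ROC).** *Under (A1)–(A2), $K\asymp dk^{1/3}$. Define*
$$\mu^2=\frac2\pi\,\frac Kk\,\log d.$$
*Let $k\to\infty$ with $d\ge k^\gamma$ for a fixed $\gamma>0$ and with $\mu$ bounded. Then*
$$\sup_\alpha|\beta^\star(\alpha)-G_\mu(\alpha)|=o(\mu),$$
*and the attack (1) attains this ROC up to $o(\mu)$. An attacker who does not see the candidate's labels has advantage $o(\mu)$.*

The error is relative to $\mu$, so the theorem also describes weak leakage. When $\mu\to0$, the advantage is asymptotic to $\pi^{-1}\sqrt{(K/k)\log d}$.

**Corollary 1 (Detection without matches).** *Under (A1)–(A2), if $k/\log k\ll K\ll k$, the fraction of members that match a knot tends to zero in expectation, while $\beta^\star(\alpha)\to1$ for every fixed $\alpha>0$.*

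## 4 Does hiding the knots help?

**Any post-processing leaks at most in proportion to what it stores.** Suppose each head publishes $T$ in place of $R$. The same rule, possibly randomized and depending on $k$, is applied independently to every head. This covers rounding, dithering and smoothing.

**Theorem 2 (Leakage per stored nat).** *In the regime of Theorem 1, the optimal ROC against $T$ is $G_{\mu_T}+o(\mu)$ uniformly in $\alpha$, for some $\mu_T$ with*
$$\mu_T^2\le\min\Big(\mu^2,\ \frac4\pi\,\frac{d\,I(R;T)}k\Big)+o(\mu^2).$$

For an arbitrary function of independent records, superadditivity of mutual information bounds the membership divergence by the total stored information divided by $k$. A Gaussian shift has divergence $\mu_T^2/2$. For functions of an isotonic fit, Theorem 2 thus improves the generic coefficient from 1 to $2/\pi$.

**Rounding removes the signal one digit at a time.** For $N\ge2$, let $T_N$ round every knot down to a multiple of $h/N$ and every value down to a multiple of $h/\min(N,\log k)$. Block sizes are not published. A typical block then spans about $N$ grid cells.

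**Theorem 3 (Rounded calibrators).** *In the regime of Theorem 1, for any sequence $N\ge2$,*
$$\mu_{T_N}^2=\frac2\pi\,\frac Kk\,\log\min(d,N)+o(\mu^2).$$
*For $N\le d$, the information bound of Theorem 2 holds with equality up to $o(\mu^2)$.*

For example, let $\mu$ be of constant order, so that $d=k^{2/3+o(1)}$. Take $N=k^{1/3}$. About $k^{1/3}$ calibration scores now share the cell of each knot, yet half of $\mu^2$ remains. Removing the logarithm takes a grid close to the block width.

**Corollary 2 (Coarse rounding restores the scale $K/k$).** *Under (A1)–(A2), for large $k$, every $d$ and $2\le N\le\log k$, the advantage against $T_N$ is at most $C\sqrt{(K/k)\log N}$. Rounding moves the linearly interpolated curve by at most $2h/N$ in $L^1$, whereas the unrounded curve has expected $L^1$ error at least $ch$.*

## 5 Discussion, Related Work, and Limitations

**Implications.** An audit of an isotonic calibrator should test label residuals on both sides of each jump. A repair should be judged by how precisely it locates the jumps, since the attack needs no exact match.

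**Related work.** The closest work is Anonymous (2027), which introduces knot certificates and the $K/k$ count. It also shows, for channel maxima, that membership signal outlasts exact matches under blurring. It gives no optimal test or upper bound for isotonic calibration. For means and regular parametric models, the squared signal is the number of parameters per record (Sankararaman et al., 2009; Murakonda et al., 2021; Azize & Basu, 2025). The effective number of parameters of isotonic regression is its number of blocks (Meyer & Woodroofe, 2000). Theorem 1 shows that this count understates membership signal by an unbounded factor. Ghazi et al. (2022) give differentially private isotonic regression.

Several ingredients are classical. The order $k^{1/3}$ of the number of blocks is well known. Groeneboom (1983) describes the excursions between vertices of a concave majorant. Lemma 1(i)–(ii) are uniform versions of familiar facts about conditioned walks (Caravenna & Chaumont, 2013), and our proof follows the recurrence method of Vatutin & Wachtel (2009). Summing maximized likelihoods over label sequences is due to Shtarkov (1987). Our contribution is the membership experiment these constraints produce and its behavior under post-processing.

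**Limitations.** The results are asymptotic, the error terms decay slowly, and we report no experiments. One-versus-rest multiclass heads, as used by Anonymous (2027), are dependent and fall outside (A1). Theorems 1–3 do not cover a bounded number of heads. The upper bound in Theorem 3 needs the values to be rounded too, because exact fractions reveal information about block sizes. All guarantees average over the population and are weaker than differential privacy.

## 6 Conclusion

A jump in an isotonic fit constrains labels at every distance up to the block width. For polynomially many independent regular heads, these constraints give membership strength $\frac2\pi\frac Kk\log d$, and the records copied into the knots contribute a vanishing share of it.

## A Setup

Constants $c,C>0$ depend only on $\varepsilon$, logarithms are natural, and $k$ is large. Write $\bar J=\mathbb EJ$. We often use $kh=h^{-2}$.

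On one head, $P$ is the joint law of the candidate and $R$ for a member, and $Q$ is the product of its marginals. By (A1), the attacker tests $P^{\otimes d}$ against $Q^{\otimes d}$.

For finite measures, $H$ is the $L^2$ distance between square roots of densities. Its square is additive over disjoint regions. For probability measures, $\mathrm{TV}\le H$, $H^2\le\mathrm{KL}$, and $H^2$ is subadditive over products.

Let $\Omega$ be the event that every subinterval of $[0,1]$ of length $t\ge\log^2k/k$ holds between $kt/2$ and $2kt$ scores. Chernoff bounds on a grid of mesh $1/k$ give $\Pr(\Omega^c)\le k^{-10}$.

We use $\chi$ with several inner cutoffs $t$. Direct integration gives
$$k\int\chi^2=\frac4\pi\log\frac{t_1}t,\qquad k\int(\chi(s+u)-\chi(s))^2\,ds\le C\quad\text{for }|u|\le t/2.\tag{2}$$
The windows $[x-t_1,x+t_1]$, $x\in\mathcal X$, are disjoint and lie in $[0,1]$.

## B PROOFS

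### Ballot sequences

**Proof of Lemma 1.** Let $X_n$ be the walk with independent steps $\mathrm{Bernoulli}(q)-q$. Let $M_n$ be the law of $X_n$ restricted to $\{X_1,\dots,X_n\ge0\}$, with total mass $u_n$. Let $L_n$ be its law restricted to $\{X_n\ge0\}$. The Spitzer–Baxter identity (Feller, 1971, Ch. XVIII) states, with convolution as the product, that
$$\sum_{n\ge0}t^nM_n=\exp\sum_{n\ge1}\frac{t^n}nL_n,\qquad\text{and hence}\qquad nM_n=\sum_{i<n}M_i*L_{n-i}.\tag{3}$$

*Moments.* By Berry–Esseen, $L_n$ has mass $\frac12+O(n^{-1/2})$. Thus $\sum u_nt^n=(1-t)^{-1/2}\exp\sum c_nt^n$ with $c_n=O(n^{-3/2})$. The convolution of $n^{-3/2}$ with itself is $O(n^{-3/2})$, so the exponential also has coefficients $O(n^{-3/2})$. It follows that $u_n\sim c_qn^{-1/2}$ uniformly, with $c_q\asymp1$.

Taking first moments in the first identity of (3), and using $\mathbb EX_i^+\sim\sigma\sqrt{i/(2\pi)}$, gives
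$$\int x\,dM_n=\sum_{i=1}^n\frac{\mathbb EX_i^+}i\,u_{n-i}\sim\sigma c_q\sqrt{\pi/2}.$$
Stop the walk when it first becomes negative, at which time it lies in $[-1,0)$. Optional stopping gives
$$\int x^2dM_n=\sigma^2\sum_{i<n}u_i+O(1)\sim2\sigma^2c_q\sqrt n,\qquad\int x^3dM_n\le1+C\sum_{i<n}\int(x+1)\,dM_i=O(n).$$

*Local estimates.* By time reversal, $U(x)=\sum_iM_i[0,x]$ is the renewal function of the weak ascending ladder heights. These lie in $[0,1]$ and have mean $\eta\in[\sigma^2,1]$. Wald's identity gives $x\le\eta U(x)\le x+1$, and also $U\ge1$.

Atoms of $X_n$ are at most $C/\sqrt n$. Splitting the path at time $\lfloor n/2\rfloor$ therefore gives $M_n\{x\}\le C/n$. In the recurrence (3), bound the terms $i\le n/2$ using $U$ and the others using this estimate. This yields
$$M_n\{x\}\le C(x+1)n^{-3/2}.\tag{4}$$
Since $z(m,a)=M_m\{0\}$, part (i) follows.

Now let $x\in\mathbb Z-nq$ with $0\le x=o(\sqrt n)$, and fix a small $\theta>0$. By (4), the terms $i>\theta n$ contribute $O_\theta((x+1)^2/n)$ to $nM_n\{x\}$ and $O_\theta((x+1)^2/\sqrt n)$ to $U(x)$. In the remaining terms, de Moivre–Laplace shows that each relevant atom of $L_{n-i}$ is $(1+O(\theta)+o(1))/(\sigma\sqrt{2\pi n})$. Letting $\theta\downarrow0$ gives
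$$M_n\{x\}\sim\frac{U(x)}{\sigma\sqrt{2\pi}\,n^{3/2}}.\tag{5}$$
In particular, $z(m,a)\asymp m^{-3/2}$.

*The bias.* Let $\widetilde M_n$ be the corresponding measure for $-X$. It satisfies the same estimates, and
$$\Pr(W_j=x)=M_j\{x\}\,\widetilde M_{m-j}\{x\}/z(m,a).$$
By (4), $\mathbb EW_j\le C\sqrt j$ for $j\le m/2$. If $j\to\infty$ and $j/m\to0$, use (5) for $x\le(jm)^{1/4}$. Discard larger $x$ using (4) and the third moment. Then
$$\mathbb EW_j\sim\frac{\int x^2dM_j}{\int x\,dM_j}\sim2\sigma\sqrt{2j/\pi}.$$

Replacing adjacent labels $01$ by $10$ preserves the ballot property, so $g_j\ge g_{j+1}$. Hence $g_j$ lies between the difference quotients of $\mathbb EW$ over $[j,(1+\theta)j]$ and $[(1-\theta)j,j]$. Letting $\theta\downarrow0$ gives its asymptotic value. Also $g_j\le\mathbb EW_j/j\le C/\sqrt j$ for $j\le m/2$, and monotonicity extends the bound to all $j$. Reversing and complementing the sequence gives the lower bound and the right-end asymptotic. This proves (ii).

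*Covariance.* The supports of the ballot sequences are the bases of a lattice path matroid (Bonin et al., 2003). The basis generating polynomial of any matroid is log-concave on the positive orthant (Anari et al., 2018). At the all-ones vector, the Hessian of its logarithm is $\operatorname{Cov}(y)-\operatorname{diag}(\mathbb Ey)$. This proves (iii). □

### Most blocks are regular

Take a block with sorted scores $s_i$ and ballot labels of mean $q=a/m$. Summation by parts gives
$$\prod_ip(s_i)^{y_i}(1-p(s_i))^{1-y_i}=q^a(1-q)^{m-a}e^{-A-B},\tag{6}$$
where
$$A=\sum_{j<m}W_j\big(\operatorname{logit}p(s_{j+1})-\operatorname{logit}p(s_j)\big)\ge0,\qquad B=\sum_i\mathrm{kl}(q\,\|\,p(s_i)),$$
and kl is the Bernoulli divergence. Call $(m_b,a_b)_b$ the *shape* of the fit. Then
$$\Pr(\text{shape}\mid\text{scores})\le\prod_bz(m_b,a_b)e^{-B_b}\le\prod_bCm_b^{-3/2}e^{-B_b/2}.\tag{7}$$
The second inequality is Lemma 1(i) when $q_b\in[\varepsilon/2,1-\varepsilon/2]$. Otherwise it follows from $z\le1$ and $B_b\ge cm_b$.

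Put $\Delta_b=\sup_{[l_b,r_b]}|p-q_b|$ and $l_{J+1}=1$. Define the following function of $R$:
$$\Lambda_b=1+\log_+\frac{kh}{m_b}+\Big(\frac{m_b}{kh}\Big)^3+m_b\Delta_b^2+\big(\sqrt{m_b}-\sqrt{kw_b}\big)^2+k(l_{b+1}-r_b).$$

**Lemma 2.** *$\mathbb E\sum_b\Lambda_b\le C/h$, and $\bar J\asymp1/h$.*

*Proof.* Represent the $k+1$ score spacings as independent standard exponentials divided by their sum $\Gamma$. Put $V_b=\Gamma w_b$ and $E_b=\Gamma(l_{b+1}-r_b)$. For a fixed partition of the ranks, these variables are independent, with laws Gamma$(m_b-1)$ and Exp$(1)$. Since $\sqrt{2V_b}$ is the norm of a Gaussian vector, $\mathbb E\exp\big(c(\sqrt{V_b}-\sqrt{m_b})^2+cE_b\big)\le C$ for some $c\le1/4$. Let
$$\Xi=\sum_b\Big[1+\log_+\frac{kh}{m_b}+B_b+(\sqrt{V_b}-\sqrt{m_b})^2+E_b\Big].$$
Apply (7), and then integrate over the spacings:
$$\mathbb Ee^{c\Xi}\le\sum_{\text{shapes}}\prod_bCm_b^{-3/2}(1+kh/m_b)^{1/4}.$$
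Values strictly increase, so a shape is determined by its set of distinct pairs $(m_b,a_b)$. Insert $1=e^{1/h}\prod_be^{-m_b/(kh)}$ and sum over all sets of pairs. This gives
$$\log\mathbb Ee^{c\Xi}\le\frac1h+C\sum_{m\ge1}m^{-1/2}(1+kh/m)^{1/4}e^{-m/(kh)}\le\frac Ch.$$
By Jensen's inequality, $\mathbb E\,\Xi\le C/h$. We may replace $\Gamma$ by $k$, because $\mathbb E\sum_bw_b(\sqrt\Gamma-\sqrt k)^2\le C$ and $\Pr(\Gamma<k/2)\le e^{-ck}$.

It remains to bound the third and fourth terms of $\Lambda_b$. The event $\Omega^c$ contributes negligibly, so work on $\Omega$. By (A2), $w\le2\Delta/\varepsilon$, and $|p-q|\ge\Delta/2$ on a subinterval of the block of length $\varepsilon^2w/4$.

If this length is at least $\log^2k/k$, the subinterval holds at least $cm$ scores, and Pinsker's inequality gives $B\ge cm\Delta^2$. Otherwise $m\Delta^2\le B+2mw^2/\varepsilon^2\le B+1$. Moreover, $m\le2\max(kw,\log^2k)$ gives $(m/kh)^3=m^3/k^2\le C(1+m\Delta^2)$. This proves the first claim, and with it $\bar J\le C/h$.

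Finally, Hölder's inequality gives $1/h=\mathbb E\sum_bm_b/(kh)\le\bar J^{2/3}(C/h)^{1/3}$. □

Let $\omega=\sqrt{\log\log k}$. Call a block *good* if $\Lambda_b\le\omega$. Call it *typical* if it is good and has two good neighbors. By Lemma 2, the expected number of atypical blocks is $o(1/h)$. A good block satisfies
$$e^{-\omega}\le m/(kh)\le\omega,\qquad kw\sim m,\qquad m\Delta^2\le\omega,\qquad w/t_1\to\infty.$$
Consequently $\mathbb E|\mathcal X|\sim\bar J$ and $K\sim2d\bar J\asymp dk^{1/3}$.

### The likelihood ratio on one head

Let $\psi_*$ be (1) with inner cutoff $t_*=\log^3k/k$. It is uniformly $o(1)$ and, under $Q$, has mean zero given $(s,R)$. Thus $(1+\psi_*)Q$ is a probability measure.

**Proposition 1.** *$H^2\big(P,(1+\psi_*)Q\big)=o(h^2\log k)$.*

*Proof.* Condition on $R$. Block $b$ has $n_b=(m_b-2)_+$ interior records. Let $\nu_b$ be the law of a uniformly chosen one, and let $F_b$ be $F$ conditioned on $S\in(l_b,r_b)$. Separating the knots, the gaps and the block interiors gives
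$$kH^2\big(P,(1+\psi_*)Q\big)\le\mathbb E\Big[2J+k\Big(1-\sum_bw_b\Big)+\sum_bD_b\Big],$$
where $D_b=H^2\big(n_b\nu_b,\;kw_b(1+\psi_*)F_b\big)$. The first two terms have expectation $O(1/h)$ by Lemma 2. It therefore suffices to prove that
$$D_b\le C(\log k+\Lambda_b)\ \text{ for all blocks},\qquad D_b=o(\log k)\ \text{ uniformly over typical blocks}.\tag{8}$$

Drop the index $b$. Define a reference law $P^\circ$ for the block: the interior scores are i.i.d. uniform on $(l,r)$, and the labels, in score order, are an independent uniform ballot sequence. The condition that the fit equals $R$ factorizes over blocks. By (6), the true conditional law has density
$$e^{-A-B}/\mathbb E^\circ e^{-A-B}\tag{9}$$
with respect to $P^\circ$.

*Step 1: all blocks.* The true law is a product law conditioned on an event of probability $z\,\mathbb E^\circ e^{-A-B}$, where $z=z(m,a)$. Superadditivity of relative entropy and Jensen's inequality give
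$$n\,\mathrm{KL}(\nu\|F_b)\le\log(1/z)+\mathbb E^\circ(A+B).$$
Every arrangement of the labels has a cyclic shift that is a ballot sequence, and $a$ is a mode of Bin$(m,q)$. Hence $z\ge1/(m(m+1))$.

Hoeffding's inequality gives $P^\circ(W_j>x)\le e^{-2x^2/m}/z$, so $\mathbb E^\circ A\le Cw\sqrt{m\log k}\le C(m\Delta^2+\log k)$. Also $B\le Cm\Delta^2$. The triangle inequality and (2) now give
$$D\le3\Big[nH^2(\nu,F_b)+(\sqrt n-\sqrt{kw})^2+kw\int\psi_*^2\,dF_b\Big]\le C(\log k+\Lambda).$$

*Step 2: removing the tilt on a good block.* Here Lemma 1 gives $\mathbb E^\circ W_j\le C\sqrt m$. Thus $\mathbb E^\circ(A+B)\le C\omega$, and the density (9) is at most $e^{C\omega}$. Let $F^\circ=\mathrm{Unif}(l,r)\otimes\mathrm{Bernoulli}(q)$. We claim that every $\varphi\in L^2(F^\circ)$ satisfies
$$\operatorname{Var}^\circ\Big(\sum_{\text{interior }i}\varphi(s_i,y_i)\Big)\le Cn\|\varphi\|^2.\tag{10}$$

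Write $\varphi=\varphi_0(s)+\varphi_1(s)(y-q)$. The $\varphi_0$ part is an i.i.d. sum. Let $v_1,\dots,v_n$ be the values of $\varphi_1$ at the sorted interior scores. By Lemma 1(iii), the conditional variance of the second part given the scores is at most $\sum v_j^2$. Its conditional mean is $\sum v_jc_j$, where $c_j=g_{j+1}$.

We apply the Efron–Stein inequality to this mean. For each score, compare with the sum obtained by deleting that score and the coefficient $c_{j_0}$, $j_0=\lceil n/2\rceil$, and pairing the rest in order. If the deleted score has rank $i\le j_0$, the difference is
$$v_ic_i-\sum_{i<j\le j_0}v_j\tau_j,\qquad\tau_j=c_{j-1}-c_j\ge0.$$
Lemma 1(ii) gives $\sum_{i<j\le j_0}\tau_j\le C/\sqrt i$ and $\tau_j\le C/\sqrt j$. By Cauchy–Schwarz,
$$\sum_{i\le j_0}\Big(\sum_{i<j\le j_0}v_j\tau_j\Big)^2\le C\sum_{j\le j_0}v_j^2\tau_j\sum_{i<j}i^{-1/2}\le C\sum_jv_j^2.$$
Ranks above $j_0$ are symmetric. Taking expectations proves (10).

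Let $\nu^\circ$ be the law of a uniformly chosen interior record under $P^\circ$. By (9), (10) and Cauchy–Schwarz, $n|\int\varphi\,d(\nu-\nu^\circ)|\le e^{C\omega}\sqrt{Cn}\,\|\varphi\|$. Taking the supremum over $\varphi$ gives
$$n\Big\|\frac{d\nu}{dF^\circ}-\frac{d\nu^\circ}{dF^\circ}\Big\|^2_{L^2(F^\circ)}\le Ce^{2C\omega}=o(\log k).\tag{11}$$

*Step 3: the reference density on a typical block.* An interior record at $s=l+uw$ has rank $2+\mathrm{Bin}(n-1,u)$ in the block. Therefore
$$\frac{d\nu^\circ}{dF^\circ}=1+\frac{y-q}{\sigma^2}\,\bar g(u),\qquad\bar g(u)=\mathbb E\,g_{2+\mathrm{Bin}(n-1,u)}.$$
Lemma 1(ii) and binomial concentration give $|\bar g(u)|\le C(1+mu(1-u))^{-1/2}$. They also give $\bar g(u)/\sigma\sim\chi(s-l)$ for $s-l\in[t_*,t_1]$, and $\bar g(u)/\sigma\sim\chi(s-r)$ for $r-s\in[t_*,t_1]$, uniformly. The rest of the block contributes $O(\log\log k)$ to $n\int\bar g^2du$.

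The next knot $l'$ satisfies $l'-r\le\omega/k$, so (2) lets us replace $r$ by $l'$. Put $\psi^\circ=\frac{y-q}\sigma\big(\chi(s-l)+\chi(s-l')\big)$. Together with (11) and $1+\psi^\circ\ge\frac12$, these estimates give
$$nH^2\big(\nu,(1+\psi^\circ)F^\circ\big)=o(\log k).$$
Both $l$ and $l'$ belong to $\mathcal X$. The densities of $(1+\psi^\circ)F^\circ$ and $(1+\psi_*)F_b$ with respect to $F^\circ$ are therefore bounded below and differ by $O(\Delta)$. Passing from one to the other costs $O(n\Delta^2)=O(\omega)$. Replacing the mass $n$ by $kw$ also costs $O(\omega)$. This proves (8). □

### From one head to the ROC

**Lemma 3.** *Let $\mu$ be bounded. Under the null, let $\xi_1,\dots,\xi_d$ be i.i.d. and centered, with $\|\xi_1\|_\infty=o(\mu)$ and $\rho^2=d\,\mathbb E\xi_1^2=O(\mu^2)$. Against the alternative with density $\prod(1+\xi_j)$, the optimal ROC is $G_\rho+o(\mu)$ uniformly in $\alpha$. Thresholding $\sum\xi_j$ attains it up to $o(\mu)$.*

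*Proof.* Argue along subsequences. If $\rho=o(\mu)$, the total variation distance is at most $\sqrt{e^{\rho^2}-1}=o(\mu)$. Otherwise we may assume $\rho\asymp\mu$, and Lindeberg's theorem gives $Z=\sum\xi_j/\rho\Rightarrow N(0,1)$.

If $\rho$ has a positive limit, the log likelihood ratio is $\rho Z-\rho^2/2+o_P(1)$. Le Cam's third lemma and the Neyman–Pearson lemma give the claim. Convergence is uniform because the curves are monotone and the limit is continuous.

If $\rho\to0$, orthogonality gives $\prod(1+\xi_j)=1+\rho Z+O_{L^2}(\rho^2)$. A test $\varphi$ of size $\alpha$ then has power $\alpha+\rho\,\mathbb E[\varphi Z]+O(\rho^2)$. Thresholding $Z$ maximizes the middle term. Since $\mathbb EZ^2=1$, $Z$ converges in Wasserstein-1 distance, so the maximum of $\mathbb E[\varphi Z]$ tends uniformly to $\Phi'(\Phi^{-1}(\alpha))$. This matches the expansion of $G_\rho$. □

**Proof of Theorem 1.** We have $\mu^2\asymp dh^2\log d$. Boundedness of $\mu$ and $d\ge k^\gamma$ give $d\le kh$ and $\log d\asymp\log k$. Raising the inner cutoff from $t_*$ to $t_0$ costs
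$$d\,\mathbb E_Q|\psi-\psi_*|\le Cd\bar J\sqrt{h/(dk)}\le Ch\sqrt d=o(\mu).$$
Combined with Proposition 1, this gives
$$\mathrm{TV}\big(P^{\otimes d},((1+\psi)Q)^{\otimes d}\big)=o(\mu).\tag{12}$$
Moreover $\|\psi\|_\infty\le Ch\sqrt d=o(\mu)$. By (2),
$$d\,\mathbb E_Q\psi^2=\frac{4d\,\mathbb E|\mathcal X|}{\pi k}\big(\log d+O(\log\log k)\big)\sim\mu^2.$$
Lemma 3 gives the ROC. Finally, $(s,R)$ has the same law under $(1+\psi)Q$ as under $Q$. So (12) also bounds the advantage without labels. □

**Proof of Corollary 1.** A member supplies $K/k\to0$ knots in expectation. Since $d\gg k^{2/3}/\log k$, the attacker can keep a subset of heads on which $\mu$ tends to any prescribed constant. Apply Theorem 1 and let that constant grow. □

### Post-processing

**Proof of Theorem 2.** Put $\psi_T=\mathbb E_Q[\psi\mid s,y,T]$. By data processing, (12) holds for the release $T$ with $\psi_T$ in place of $\psi$. Lemma 3 applies with $\mu_T^2=d\,\mathbb E\psi_T^2\le(1+o(1))\mu^2$. It remains to prove the information bound.

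Draw $R'$ from the conditional law of $R$ given $T$, independently of the data given $T$. Let $\mathcal X'$ be its set of jumps. Then
$$\mathbb E\psi_T^2=\mathbb E\sum_{x\in\mathcal X,\,x'\in\mathcal X'}\int\chi(s-x)\chi(s-x')\,ds.$$
The integral vanishes when $|x-x'|\ge2t_1$. Otherwise, $k$ times the integral is at most $\frac4\pi\log_+(t_1/|x-x'|)+C$ by direct integration, and at most $\frac4\pi\log(t_1/t_*)$ by (2). Points of $\mathcal X'$ are at least $4t_1$ apart, so
$$k\,\mathbb E\psi_T^2\le\frac4\pi\,\mathbb E\sum_{x\in\mathcal X}f(x)+C\bar J,\qquad f(x)=\log_+\frac{t_1}{\max(\operatorname{dist}(x,\mathcal X'),t_*)}.\tag{13}$$

We claim that for any *fixed* $4t_1$-separated set $\mathcal X'$ and any scores in $\Omega$,
$$\mathbb E\Big[\exp\Big(\sum_{x\in\mathcal X}f(x)-2J\log\log k\Big)\Bigm|\text{scores}\Big]\le e^{2/h}.\tag{14}$$
Sum over shapes using (7). With $q_0=0$, insert the factor
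$$e^{2/h}\prod_b\exp\Big(-\frac{m_b}{kh}-\frac{q_b-q_{b-1}}h\Big)\ge1.$$
Charge $f(l_{b+1})$ to block $b$. On $\Omega$, a charge arises only if $m_b\ge2kt_1$.

Suppose the preceding blocks hold $i$ records and end with value $q'$. We have $\sum_{a\ge mq'}e^{-(a/m-q')/h}\le1+mh$. The total weight of all choices of the next block is therefore at most
$$C\sum_mm^{-3/2}(1+mh)\,e^{-m/(kh)}\Big(1+\mathbf 1\{2kt_1\le m<k-i\}\,e^{f(S_{(i+m+1)})}\Big),$$
where $S_{(j)}$ is the $j$-th smallest score. The first part of this sum is $O(1)$. In the second part, $m^{-3/2}(1+mh)\le C\sqrt{\log k}/(kh)$.

Any $\lceil kh\rceil$ consecutive scores span a length $O(h)$, so they come within $t_1$ of $O(\log k)$ points of $\mathcal X'$. Summing over dyadic distances on $\Omega$, each such point adds $O(kt_1\log k)=O(kh)$ to the sum of $e^f$ over these scores. That sum is thus $O(kh\log k)$. The weight of the next block is at most $C\log^{3/2}k\le\frac12\log^2k$. Iterating, the left side of (14) is at most $e^{2/h}\sum_{J\ge1}2^{-J}$, as claimed.

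The data, $R$, $T$ and $R'$ form a Markov chain, so $I(\text{data};R')\le I(R;T)$. Apply the Donsker–Varadhan inequality to $\mathbf 1_\Omega\cdot(\sum f-2J\log\log k)$, comparing the joint law of the data and $R'$ with the product of their marginals. By (14), and because $\Omega^c$ contributes $o(1)$,
$$\mathbb E\sum_{x\in\mathcal X}f(x)\le I(R;T)+O(h^{-1}\log\log k).$$
Substitute this in (13) and multiply by $d/k$. The error is $O(dh^2\log\log k)=o(\mu^2)$. □

**Proof of Theorem 3.** *Upper bound.* If $N>kh$, then $N\ge d$ and Theorem 2 suffices. So let $N\le kh$, and put $\delta=h/N\ge1/k$.

Given $J$, the rounded left knots form a nondecreasing sequence with at most $\binom{\lfloor1/\delta\rfloor+J}J$ possibilities. The logarithm of this number is at most $J\log(e+e/(\delta J))$. By concavity and $\bar J\asymp1/h$, their entropy given $J$ is at most $\bar J(\log N+C)$. The values are handled in the same way.

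Encode each rounded right knot by its grid distance to the rounded $l_{b+1}$, in unary. By Lemma 2, the expected code length is $O(\bar J)$. The entropy of $J$ is at most $\log k$. Hence
$$I(R;T_N)\le\bar J\big(\log N+\log\min(N,\log k)+C\big).\tag{15}$$
Theorem 2 and $K\sim2d\bar J$ give the upper bound.

*Lower bound.* We may assume $N\ge\log^3k$, since otherwise the claimed main term is $o(\mu^2)$. Let $\psi'$ be (1) with inner cutoff $\max(t_0,2\delta)$. Let $\widetilde\psi$ be the same score computed from the rounded knots.

The left knot of a typical block is used by both scores and moves by at most $\delta$. There are $o(1/h)$ other jumps in expectation. By (2), $d\,\mathbb E(\widetilde\psi-\psi')^2=o(\mu^2)$. Also $\mathbb E\psi\psi'=\mathbb E\psi'^2$. Since $\widetilde\psi$ is a function of $(s,y,T_N)$,
$$\mu_{T_N}^2\ge d\big(2\,\mathbb E\psi\widetilde\psi-\mathbb E\widetilde\psi^2\big)=d\,\mathbb E\psi'^2+o(\mu^2)=\frac2\pi\frac Kk\log\min(d,N)+o(\mu^2).$$
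For $N\le d$, comparison with (15) shows that Theorem 2 is attained. □

**Proof of Corollary 2.** Independence of the records bounds the mutual information between one record and $T_N$ by $I(R;T_N)/k$ on each head. Pinsker's inequality and (15) bound the advantage by $\sqrt{d\,I(R;T_N)/(2k)}\le C\sqrt{(K/k)\log N}$.

Rounding moves each point of a monotone graph in the unit square by at most $h/N$ in each coordinate. The curve therefore changes by at most $2h/N$ in $L^1$. The unrounded curve is constant on each block, so (A2) bounds its $L^1$ error below by $c\sum_bw_b^2$. By Cauchy–Schwarz and Lemma 2, $\mathbb E\sum_bw_b^2\ge(\mathbb E\sum_bw_b)^2/\bar J\ge ch$. □
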